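# Comparing Machine-Learned Proxies: A Blackwell Theorem for Data Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a latent target and the downstream covariates are recorded in different samples, a machine-learned proxy can link the samples and partially identify a moment model. This paper determines what makes one proxy better than another for that purpose. Suppose both variables remain continuous given a proxy. It then yields smaller identified sets than a rival in every moment model if and only if a single randomization converts both of its samples into those of the rival. Tighter bounds in every model therefore imply at least as much power at every sample size. For arbitrary variables, a proxy loses nothing relative to the raw input if and only if it preserves the Fréchet bounds. Discrete variables consequently admit a lossless proxy with finitely many values, whatever the dimension of the input. With bounded densities, the loss is controlled from both sides by conditional mutual information. Finally, we rank proxies by what they guarantee to a downstream study that is not known in advance. For a binary target, this ranking is exactly classification accuracy. It is described by finitely many scores if and only if the target has finite support, and it coincides with Blackwell's order on finite-valued proxies if and only if the target has no atoms.

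**Keywords:** machine learning proxies, data combination, partial identification, comparison of experiments, sufficiency, optimal transport.

## Introduction

Many variables in empirical economics are now predicted from text or images. An upstream researcher trains a rule $g$ that maps an unstructured input $X$ to a proxy for a latent target $Z$. A downstream researcher then studies a model that involves $Z$ and covariates $W$. Often no dataset contains both $W$ and $Z$. Li (2026) shows that inference is still possible if the proxy is used to link a downstream sample with a validation sample. His bounds are valid for any proxy, and their width depends on the proxy chosen.

This leaves open which proxy should be chosen. Li proposes to judge a proxy by the information about $Z$ that it retains, rather than by its accuracy alone, and lists the design of such proxies as an open problem. The classical theory of Blackwell (1953) does not settle the matter, for two reasons. First, a proxy enters two experiments, one about $W$ and one about $Z$. Second, Blackwell's theorem ranges over all decision problems, whereas the endpoints of identified sets are optimal transport values, which form a special class.

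This paper characterizes the comparison of proxies in three situations.

The first is the comparison of two arbitrary proxies in a given population. Suppose that $W$ and $Z$ have atomless distributions given the first proxy. Theorem 1 shows that it gives smaller identified sets in every model if and only if the second proxy is a *common garbling* of it. This means that one Markov kernel reproduces both of the second proxy's samples. Being more informative about $W$ and about $Z$ separately is not enough. The theorem turns a comparison of population bounds into a comparison of finite-sample power.

The second is the comparison of a proxy with the raw input. Theorem 2 shows, with no distributional restriction, that a proxy preserves every identified set as soon as it preserves the elementary Fréchet bounds. For discrete variables, the proxy only has to answer finitely many yes-or-no questions about $X$. For continuous variables, it has to be sufficient for $W$ as well as for $Z$. Theorem 3 gives, for each case, a training loss that bounds the loss of identifying power from above and below. Neither loss requires joint observations on $(W,Z)$.

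The third is the situation of the upstream researcher, who does not know $W$ or how it relates to the prediction error. We rank proxies by the set that is guaranteed to contain the identified set. Theorems 4 and 5 show that the choice between accuracy and information is decided by the support of the target. For a binary target, accuracy is the only thing that matters. For a multiclass target, an optimal proxy reports which sets of classes are more likely than which others. For a continuous target, Blackwell dominance is necessary, even if every downstream study is a regression with one regressor.

Our results relate to two lines of work. One studies data combination and covariate-assisted bounds (Cross and Manski 2002; Ridder and Moffitt 2007; Firpo and Ridder 2019; Ji, Lei, and Spector 2023; Fan et al. 2025). The closest paper is Fan, Guerre, and Zhu (2017), who characterize when covariates tighten the bounds on two classes of functionals. We cover all moment models and links that need not be nested. The role of optimal bases in conditional linear programs is known (Ben-Michael 2025), as is the chamber structure of transportation polytopes (De Loera et al. 2009). The proof of Theorem 2 builds on these ideas.

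The other line is the comparison of experiments (Blackwell 1953; Le Cam 1964; Strassen 1965). Brooks, Frankel, and Kamenica (2024) compare signals in the presence of other information. Yang and Yang (2026) study which orders have representations of Blackwell's type. Averaged conditional transport values against an independent source appear in Ercan (2026), in connection with the Blackwell order. Here both marginals of the transport problem vary with the signal. Our main device embeds an arbitrary decision problem about the two variables into a bound of Makarov (1982), and then removes the randomization by approximate purification (Aumann et al. 1983).

Section 1 sets out the framework. Sections 2, 3, and 4 treat the three situations in turn. Section 5 covers componentwise validation, and Section 6 concludes. Proofs are in the appendices.

### Notation

All random elements take values in Polish spaces, and all sets and functions are Borel. We write $\mu f$ for $\int f\,d\mu$ and $\mu\kappa$ for the image of $\mu$ under a Markov kernel $\kappa$. Total variation distance is $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The positive and negative parts of $x$ are $x_+$ and $x_-$. Conditional mutual information, in nats, is $I(\cdot\,;\cdot\mid\cdot)$. Relations between random variables hold almost surely.

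## 1. Analytical Framework and Examples

A *moment model* is a condition $\mathbb E[q(W,Z;\theta)]=0$ with a known function $q$. A *proxy* is a random element $A$ that is recorded in both samples. Typically $A=g(X)$, and any stratifying variables are included in $A$. Let $F^A$ be the distribution of $(W,A)$ in the downstream sample and $G^A$ that of $(Z,A)$ in the validation sample. The following condition of Li (2026) is maintained throughout.

**Assumption 1** (Compatibility). For every proxy $A$ under comparison, $F^A$ and $G^A$ are marginals of the population distribution of $(W,Z,A)$.

Write $\mu_A$ and $\nu_A$ for the conditional distributions of $W$ and of $Z$ given $A$. Consider all joint distributions of $(W,Z,A)$ with marginals $F^A$ and $G^A$, and let $\mathcal M(A)$ be the set of their $(W,Z)$-marginals. This set is convex and, by Prokhorov's theorem, weakly compact.

**Definition 1** (Identified Set and Identification Loss). The identified set is
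$$\Theta_I(A):=\{\theta:\ \mathbb E_H[q(W,Z;\theta)]=0\text{ for some }H\in\mathcal M(A)\}.$$
The sharp upper bound on $\mathbb E[c(W,Z)]$ is $U_A(c):=\sup_{H\in\mathcal M(A)}\mathbb E_H[c]$. The loss from using $A$ in place of $B$ is
$$\Delta(A,B):=\sup_c\{U_A(c)-U_B(c)\},$$
where $c$ ranges over continuous functions with values in $[0,1]$.

**Lemma 1.** *The following are equivalent: (i) $\Theta_I(A)\subseteq\Theta_I(B)$ in every moment model; (ii) $\mathcal M(A)\subseteq\mathcal M(B)$; (iii) $\Delta(A,B)=0$.*

All statements below about "every moment model" remain true if $q$ is required to be bounded and continuous in $(w,z)$.

**Example 1** (Sufficiency for the target is not enough). Let $X,W,Z\in\{-1,1\}$. Suppose that $X$ and $Z$ are independent and uniform, and that $\mathbb E[W\mid X]=0.8X$. A constant proxy retains everything that $X$ reveals about $Z$. Its identified set for $\mathbb E[WZ]$ is $[-1,1]$, whereas linking through $X$ gives $[-0.2,0.2]$. The sufficiency condition discussed in Section 2.2 of Li (2026) therefore does not preserve the identified set. ■

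**Example 2** (Better prediction of both variables is not enough). Let $W$ and $Z$ be standard normal with correlation $0.4$, jointly Gaussian with two proxies. Proxy $A=(A_1,A_2)$ has independent standard normal components, with $\mathbb E[W\mid A]=A_1/\sqrt2$ and $\mathbb E[Z\mid A]=A_2/\sqrt2$. Proxy $B$ is standard normal, with $\mathbb E[W\mid B]=\mathbb E[Z\mid B]=\sqrt{0.4}\,B$.

Proxy $A$ explains 50% of the variance of each variable and $B$ explains 40%. So $A$ is more informative about each variable in Blackwell's sense. The sharp bounds on $\mathbb E[WZ]$ equal the covariance of the conditional means plus or minus the product of the residual standard deviations. They are $[-0.5,0.5]$ under $A$ and $[-0.2,1]$ under $B$. The worse predictor gives the better lower bound. ■

**Example 3** (Distributional treatment effects). In a randomized experiment, let $W$ and $Z$ be the two potential outcomes and let $A$ summarize the pretreatment covariates. The two arms identify $F^A$ and $G^A$. Sections 2 and 3 then say which covariate summaries should be used to bound the distribution of treatment effects. ■

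## 2. Comparison of Two Proxies

Let $K$ be a Markov kernel from the range of $A$ to the range of $B$. Write $F^AK$ and $G^AK$ for the distributions obtained when the proxy in each record is replaced by a draw from $K(\cdot\mid A)$.

**Definition 2** (Common Garbling). Proxy $B$ is a *common garbling* of $A$ if some kernel $K$ satisfies both $F^AK=F^B$ and $G^AK=G^B$. The deficiency of $A$ relative to $B$ is
$$\delta(A,B):=\inf_K\big\{\mathrm{TV}(F^AK,F^B)+\mathrm{TV}(G^AK,G^B)\big\}.$$

A possibly randomized test of a value $\theta$ uses $n_d$ downstream and $n_v$ validation observations, all independent. It has *level $\alpha$* if it rejects with probability at most $\alpha$ under every pair of distributions whose identified set contains $\theta$.

**Assumption 2** (Continuity). The distributions $\mu_A$ and $\nu_A$ are almost surely atomless.

For a vector, it is enough that one component be conditionally continuous. Nothing is assumed about $B$.

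**Theorem 1** (Comparison of Proxies). *Under Assumption 2, the following are equivalent.*

*(i) $\Theta_I(A)\subseteq\Theta_I(B)$ in every moment model.*

*(ii) For all real functions $\sigma$ and $\tau$ with finitely many values, the sharp upper bound on $\mathbb P(\sigma(W)\ge\tau(Z))$ is no larger under $A$ than under $B$.*

*(iii) $B$ is a common garbling of $A$.*

*(iv) For every model, $\theta$, $\alpha$, and $(n_d,n_v)$, and every level-$\alpha$ test based on $B$, some level-$\alpha$ test based on $A$ has the same rejection probability at the true distribution.*

*Moreover, if $B$ takes $L$ values, then*
$$\Delta(A,B)\le\delta(A,B)\le 2L\,\Delta(A,B).\tag{1}$$

The substance of the theorem is that (i) implies (iii). The set $\mathcal M(A)$ integrates the proxy out, so it might appear to retain little about the two samples. In fact it determines them up to common garbling. In Example 2, one kernel reproduces the downstream sample of $B$ and another reproduces its validation sample, but no kernel does both.

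Part (iv) compares power envelopes. The matching test may be tailored to the true distribution, but it is valid under all distributions. Inequality (1) is an analogue of the randomization criterion of Le Cam (1964): nearly nested bounds force an approximate common garbling.

Continuity cannot be dropped for either variable.

**Proposition 1.** *Fix a distribution of $(W,Z)$ that is not a point mass. Conditions (i) and (iii) are equivalent for all finite-valued proxies $A$ and $B$ if and only if neither $W$ nor $Z$ has an atom.*

## 3. Lossless Proxies and Training Criteria

Now let $A=g(X)$, so that $\mathcal M(X)\subseteq\mathcal M(A)$. We call $A$ *lossless* if the two sets are equal.

### 3.1. A sufficiency theorem

For a set $S$ of values of $W$ and a set $R$ of values of $Z$, define
$$D_{S,R}:=\mathbb P(W\in S\mid X)-\mathbb P(Z\in R\mid X).$$
The Fréchet upper bound on $\mathbb P(W\in S,Z\in R)$ is $\mathbb E\min\{\mu_A(S),\nu_A(R)\}$. Since $\min\{a,b\}=(a+b-|a-b|)/2$, replacing $X$ by $A$ raises this bound by
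$$\begin{aligned}\rho(S,R)&:=\mathbb E\min\{\mu_A(S),\nu_A(R)\}-\mathbb E\min\{\mu_X(S),\nu_X(R)\}\\&\phantom{:}=\mathbb E\min\big\{\mathbb E[(D_{S,R})_+\mid A],\ \mathbb E[(D_{S,R})_-\mid A]\big\}.\end{aligned}\tag{2}$$

**Theorem 2** (Lossless Proxies). *For any distribution of $(W,Z,X)$ and any $A=g(X)$, the following are equivalent.*

*(i) $A$ is lossless.*

*(ii) $\rho(S,R)=0$ for all $S$ and $R$.*

*(iii) For all $S$ and $R$, there is a set $E$ such that $D_{S,R}\ge0$ on $\{A\in E\}$ and $D_{S,R}\le0$ on $\{A\notin E\}$.*

Thus a lossless proxy has to reveal which of two events is more likely given $X$. How demanding this is depends on how many events there are.

**Corollary 1.** *(i) If $W$ takes $k$ values and $Z$ takes $m$ values, then*
$$A^*:=\big(\mathbb 1\{D_{S,R}\ge0\}\big)_{S,R}$$
*is lossless and takes at most $2^{(k+m)^2}$ values.*

*(ii) Suppose $\mu_A$ is almost surely atomless. Then $A$ is lossless if and only if $\nu_X=\nu_A$ and, on the event that $\nu_A$ is not a point mass, $\mu_X=\mu_A$.*

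In case (i), two finite contingency tables carry all of the identifying power of the raw input. When both variables are binary, the signs of $\mu_X(1)-\nu_X(1)$ and $\mu_X(1)-\nu_X(0)$ suffice, so four values are enough.

Case (ii) covers a continuous outcome, such as a wage, together with any target. Wherever the proxy leaves $Z$ uncertain, it must be sufficient for $W$ as well. If $W$ is independent of $X$ given $Z$, then $\mu_X$ is a function of $\nu_X$, and sufficiency for $Z$ is enough. Li's framework is designed to avoid assumptions of that kind.

### 3.2. Training losses

**Theorem 3** (Identification Loss and Training Loss). *Let $A=g(X)$ and $\Delta:=\Delta(A,X)$.*

*(i) If $W$ and $Z$ have finite supports, then*
$$\max_{S,R}\rho(S,R)\le\Delta\le2\sum_{S,R}\rho(S,R).$$

*(ii) Suppose $\mu_X\le\Lambda\mu_0$ and $\nu_X\le\Lambda\nu_0$ for atomless probability measures $\mu_0,\nu_0$ and a constant $\Lambda$. Then*
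$$\Delta^2\ \le\ I(W;X\mid A)+I(Z;X\mid A)\ \le\ 2\Delta\Big(\Lambda+\log\frac1\Delta\Big),$$
*where the right side is zero if $\Delta=0$.*

The dimension of $X$ appears in neither bound.

In part (i), $\rho(S,R)$ is an excess classification risk. For a classifier $d(X)\in\{0,1\}$, consider
$$\mathbb E\big[(1-d(X))\,\mathbb 1\{W\in S\}\big]+\mathbb E\big[d(X)\,\mathbb 1\{Z\in R\}\big].\tag{3}$$
This is a downstream mean plus a validation mean, and its minimum is the Fréchet bound under $X$. If a proxy stacks one trained classifier for each pair $(S,R)$, its identification loss is at most twice their total excess risk in (3).

In part (ii), the middle expression is the excess logarithmic loss from predicting $W$ and $Z$ separately from $A$ rather than from $X$. This is the information-preservation objective that Li (2026) asks for, and it has a second term, for $W$.

**Remark 1.** Neither power of $\Delta$ in (ii) can be improved. Let $A$ be constant, and let $Z$ be uniform on $[0,1]$ and independent of $X$. Let $W$ have density $1+X$ on $[0,\frac12]$ and $1-X$ on $(\frac12,1]$. If $X=\pm\varepsilon$ with equal probabilities, the information is of order $\varepsilon^2$. If $X=\pm1$ with probability $\varepsilon/2$ each and $X=0$ otherwise, it equals $\varepsilon\log2$. In both cases $\varepsilon/4\le\Delta\le\varepsilon/2$, by (2) and (A.3).

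## 4. Ranking Proxies without Downstream Data

The proxies of Section 3 depend on $W$, and this is unavoidable. Take $W=X$, so that $\mathcal M(X)$ is a singleton. Suppose that, with positive probability, neither $X$ nor $Z$ is determined by $A$. Then some upper and lower Fréchet bounds under $A$ differ, and $A$ is not lossless. This parallels the reveal-or-refine condition of Brooks, Frankel, and Kamenica (2024). We therefore ask what an upstream researcher, who knows only $G^A$, can guarantee.

Fix a nondegenerate distribution of $Z$. A *study* consists of a distribution $H$ of $(W,Z)$ with this marginal, for any Polish-valued $W$, together with a moment model.

**Definition 3** (Guarantee). The *guarantee* $\overline\Theta(A)$ in a study is the union of the sets $\Theta_I(A)$ over all distributions of $(W,Z,A)$ with marginals $H$ and $G^A$. We write $A\succeq B$ if $\overline\Theta(A)\subseteq\overline\Theta(B)$ in every study.

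The guarantee is the smallest set that contains the identified set however the prediction error depends on $W$.

Let $\mathcal K(A)$ be the set of distributions of pairs $(Z,Z')$ such that $(Z,A)$ and $(Z',A)$ both have distribution $G^A$. These are the relabelings of the target that validation data cannot detect. Equivalently, $\mathcal K(A)$ is $\mathcal M(A)$ in the case $W=Z$.

**Theorem 4** (Representation of the Upstream Order). *$A\succeq B$ if and only if $\mathcal K(A)\subseteq\mathcal K(B)$. If $Z$ is real with finite variance, this holds if and only if the guarantees for the least-squares slope of $Z$ on $W$ are nested for every scalar $W$ with finite positive variance.*

Say that $A$ *Blackwell dominates* $B$ if $G^AK=G^B$ for some kernel $K$. Say that real-valued scores $s_1,\dots,s_N$ *represent* the order if $A\succeq B$ is equivalent to $s_l(A)\le s_l(B)$ for all $l$.

**Theorem 5** (Accuracy or Information).

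*(i) If $Z$ is binary, then $A\succeq B$ if and only if $e(A)\le e(B)$, where*
$$e(A):=\min_d\mathbb P(d(A)\ne Z).$$
*If the support of $Z$ has more than two points, some proxies are incomparable.*

*(ii) Finitely many scores represent the order if and only if $Z$ has finite support. The scores can then be taken to be Bayes risks of finite decision problems.*

*(iii) If $Z$ takes $m$ values, then for every input $X$ the proxy*
$$A^\circ:=\big(\mathbb 1\{\mathbb P(Z\in S\mid X)\ge\mathbb P(Z\in R\mid X)\}\big)_{S\cap R=\emptyset}$$
*satisfies $A^\circ\succeq g(X)$ for every $g$. It takes at most $3^{m^2}$ values. For some $X$, every function of $X$ with this property takes at least $2^{m(m-1)/2}$ values.*

*(iv) If $\nu_A$ is almost surely atomless, then $A\succeq B$ if and only if $A$ Blackwell dominates $B$. The two orders coincide on finite-valued proxies if and only if $Z$ has no atom.*

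For a binary target, $A^\circ$ amounts to the Bayes classifier. It has the same guarantee as the entire text or image, in every study. This is consistent with the simulations in Li (2026), where predicted probabilities outperform hard labels. A richer proxy can tighten the bounds in a particular population. It improves the guarantee only if it lowers the error rate.

For a real continuous target with finite variance, the conclusion is reversed. Suppose $\nu_A$ is atomless and $A$ has a smaller mean squared error than $B$, but does not Blackwell dominate it. By Theorems 4 and 5, there is a simple regression in which $B$ is certain to exclude a slope that $A$ may fail to exclude.

## 5. Extension

Li (2026) also considers a vector $Z=(Z_1,\dots,Z_J)$ whose components are validated separately. The data then identify the distribution of $(W,A_1,\dots,A_J)$ and that of each pair $(Z_j,A_j)$. The identified set ranges over all joint distributions with these marginals. The guarantee is its union over all populations consistent with $H$ and with the $J$ validation distributions.

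**Proposition 2.** *With componentwise validation, $(A_1,\dots,A_J)\succeq(B_1,\dots,B_J)$ if and only if $A_j\succeq B_j$ for every $j$.*

Each component can therefore be designed on its own, however the components interact in the downstream model. For a vector of binary attributes, the $J$ error rates determine the ranking.

## 6. Discussion

What a proxy should preserve depends on who builds it. A downstream researcher who holds the raw input should train on both samples, using classification losses for discrete variables and logarithmic loss for continuous ones. An upstream researcher who wants the best guarantee should maximize accuracy for a binary target and rank sets of classes for a multiclass target. For a continuous target, no finite benchmark captures the ranking, and the whole predictive distribution matters.

The results have limits. They compare proxies across all moment models, and a single bound can be preserved with less, for example by the optimal dual potentials of Ji, Lei, and Spector (2023). Apart from Theorem 1(iv), they concern identification. With discrete variables, we do not claim that a lossless proxy is statistically efficient. We have also not determined whether the factor $L$ in (1) or the logarithm in Theorem 3 is necessary.

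## Appendix A. Auxiliary Results

**Proof for Lemma 1.** Clearly (ii) implies (i). Taking $q=c-\theta$ shows that (i) implies (iii). A distribution outside the compact convex set $\mathcal M(B)$ is strictly separated from it by a bounded continuous function, which can be rescaled to $[0,1]$. Hence (iii) implies (ii). ∎

**Finite transport problems.** For a matrix $c$ and probability vectors $\mu$ and $\nu$, let $h_c(\mu,\nu)$ be the maximum of $\langle c,\pi\rangle$ over couplings $\pi$. We use the standard description of optimal bases (Peyré and Cuturi 2019, Chapter 3).

A spanning tree $\Gamma$ of the complete bipartite graph on rows and columns determines two objects:

- a unique signed matrix $\pi^\Gamma(\mu,\nu)$ that is supported on $\Gamma$ and has margins $\mu$ and $\nu$;
- unique potentials $(u^\Gamma,v^\Gamma)$ with $u_i+v_j=c_{ij}$ on $\Gamma$ and $\min_jv_j=0$.

Suppose that deleting the edge $e=(i,j)$ leaves row $i$ in a component with rows $S_e$ and columns $R_e$. Summing the margins over that component gives
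$$\pi^\Gamma_e(\mu,\nu)=\mu(S_e)-\nu(R_e).\tag{A.1}$$
Call $\Gamma$ *feasible* if $u_i+v_j\ge c_{ij}$ for all $i,j$. For every $(\mu,\nu)$, some feasible tree has $\pi^\Gamma(\mu,\nu)\ge0$. Such a tree is *optimal*, and
$$h_c(\mu,\nu)=\langle c,\pi^\Gamma(\mu,\nu)\rangle=\mu u^\Gamma+\nu v^\Gamma=\min_{\Gamma'\text{ feasible}}\{\mu u^{\Gamma'}+\nu v^{\Gamma'}\}.\tag{A.2}$$
There are finitely many trees, so an optimal one can be selected measurably.

For a feasible tree, $v_j=\max_i(c_{ij}-u_i)$ and $u_i=\max_j(c_{ij}-v_j)$. If $c$ has entries in $[0,1]$, the first identity and the normalization give $v_j\in[0,1]$, and the second gives $u_i\in[0,1]$. So $h_c$ is concave and
$$|h_c(\mu,\nu)-h_c(\mu',\nu')|\le\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu').\tag{A.3}$$

A *step function* has the form $c_{\sigma\tau}(w,z)=c(\sigma(w),\tau(z))$, where $\sigma$ and $\tau$ are finite-valued labelings and $c$ is a matrix with entries in $[0,1]$.

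**Lemma 2.** *(i) For a step function,*
$$U_A(c_{\sigma\tau})=\mathbb E\,h_c(\mu_A\circ\sigma^{-1},\nu_A\circ\tau^{-1})=F^Au+G^Av,$$
*where $u(w,a)$ and $v(z,a)$ take values in $[0,1]$ and satisfy $u(w,a)+v(z,a)\ge c_{\sigma\tau}(w,z)$ everywhere.*

*(ii) Let $\varepsilon>0$. Every continuous $c$ with values in $[0,1]$ lies below a step function $\bar c$ with $\mathbb E_H[\bar c-c]\le\varepsilon$ for all couplings $H$ of the marginals of $W$ and $Z$. Moreover, $\Delta(A,B)$ equals the supremum of $U_A-U_B$ over step functions.*

*Proof.* (i) For each $a$, select a tree that is optimal for the conditional distributions of the labels. Its potentials define $u$ and $v$, and they bound $U_A$ from above. To attain the bound, draw the labels given $A$ from the optimal coupling. Then draw $W$ and $Z$ independently from their distributions given $A$ and their own labels.

(ii) Choose compact sets that carry all but $\varepsilon/4$ of each marginal. Partition them so finely that $c$ varies by at most $\varepsilon/2$ on each product of cells, and add their complements as further cells. Let $\bar c$ be the supremum of $c$ on each product cell.

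Conversely, given a step function, choose compact subsets of its cells that carry all but $\varepsilon/2$ of each marginal. The step function is continuous on the product of their unions. By Tietze's theorem it agrees there with a continuous function into $[0,1]$. The two functions differ with probability at most $\varepsilon$ under every coupling. So the two suprema coincide. ∎

The next lemma allows randomized labels. Its proof is the random-cell argument of approximate purification.

**Lemma 3.** *Let $c$ be a matrix with entries in $[0,1]$, and let $\kappa$ and $\kappa'$ be kernels from the ranges of $W$ and $Z$ to its rows and columns. Suppose that $\kappa$ is deterministic or $\mu_A$ is almost surely atomless, and likewise for $\kappa'$ and $\nu_A$. Then, for any $B$,*
$$\mathbb E\,h_c(\mu_A\kappa,\nu_A\kappa')-\mathbb E\,h_c(\mu_B\kappa,\nu_B\kappa')\le\sup_{\sigma,\tau}\{U_A(c_{\sigma\tau})-U_B(c_{\sigma\tau})\}\le\Delta(A,B).$$

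*Proof.* Take refining finite partitions $\mathcal P_n$ that generate the Borel sets of the range of $W$. Attach an independent uniform variable $\xi_C$ to each cell $C\in\mathcal P_n$. For $w\in C$, set
$$\sigma_n(w):=\min\{i:\ \xi_C\le\kappa(\{1,\dots,i\}\mid w)\}.$$
For any probability $\mu$, the random variable $\mu(\sigma_n=i)$ is a sum of independent terms, one for each cell. Its mean is $(\mu\kappa)(i)$ and its variance is at most $\sum_C\mu(C)^2$. This sum decreases to the $\mu\otimes\mu$ measure of the diagonal, which is zero if $\mu$ is atomless. If $\kappa$ is deterministic, the variance is zero. Construct $\tau_n$ from $\kappa'$ in the same way.

By Lemma 2(i), (A.3), and dominated convergence,
$$\mathbb E_\xi U_A(c_{\sigma_n\tau_n})\to\mathbb E\,h_c(\mu_A\kappa,\nu_A\kappa').$$
By concavity of $h_c$, for every $n$,
$$\mathbb E_\xi U_B(c_{\sigma_n\tau_n})\le\mathbb E\,h_c(\mu_B\kappa,\nu_B\kappa').$$
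Subtracting gives the first inequality. The second is Lemma 2(ii). ∎

## Appendix B. Proof for Theorem 1

By Lemma 1, (i) implies (ii). The rest of the proof has five steps.

**Step 1: every decision problem is a Makarov bound.** Let $f_1,\dots,f_L$ be functions of $w$ and $f'_1,\dots,f'_L$ functions of $z$, all with values in $[0,1]$. Define
$$V_A:=\mathbb E\max_{j\le L}\{\mu_Af_j+\nu_Af'_j\},$$
and define $V_B$ in the same way.

Let $c_{ij}=\mathbb 1\{i\ge j\}$ on $\{1,\dots,L+1\}^2$. For label distributions $\mu$ and $\nu$ with distribution functions $P$ and $Q$, Makarov's formula states that
$$h_c(\mu,\nu)=1-d,\qquad d:=\max_{j\le L+1}\{P(j)-Q(j)\}.\tag{B.1}$$
To verify it, note that any coupling $(Y,Y')$ has $\mathbb P(Y<Y')\ge P(j)-Q(j)$ for every $j$. For the reverse inequality, let $\xi$ be uniform on $(0,1)$ and use the quantile transforms $Y=P^{-1}(\xi)$ and $Y'=Q^{-1}(\xi-d\bmod1)$. When $\xi>d$, we have $Q(Y)\ge P(Y)-d\ge\xi-d$, and hence $Y'\le Y$.

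Now define kernels by setting, for $j\le L$,
$$\kappa(\{1,\dots,j\}\mid w)=\frac{2j-1+f_j(w)}{2L},\qquad\kappa'(\{1,\dots,j\}\mid z)=\frac{2j-1-f'_j(z)}{2L}.$$
Both expressions lie in $[0,1]$ and increase in $j$, so the kernels are well defined. The terms $2j-1$ cancel in (B.1), which gives
$$h_c(\mu\kappa,\nu\kappa')=1-\frac1{2L}\max_{j\le L}\{\mu f_j+\nu f'_j\}.$$
Lemma 3 therefore yields
$$V_B-V_A\le2L\sup_{\sigma,\tau}\{U_A(c_{\sigma\tau})-U_B(c_{\sigma\tau})\}\le2L\,\Delta(A,B).\tag{B.2}$$
Under (ii), the middle term is nonpositive. After shifting and rescaling, $V_A\ge V_B$ holds for all finite families of bounded functions.

**Step 2: (ii) implies (iii).** We use the following theorem (Cartier, Fell, and Meyer 1964; Strassen 1965). Let $M$ and $N$ be random elements of a compact convex metrizable subset of a locally convex space. If $\mathbb E\phi(M)\ge\mathbb E\phi(N)$ for all continuous convex $\phi$, then they can be coupled so that $\mathbb E[M\mid N]=N$.

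Take countable algebras $\{S_i\}$ and $\{R_i\}$ that generate the Borel sets, and define
$$M:=(\mu_A(S_i),\nu_A(R_i))_{i\ge1},\qquad N:=(\mu_B(S_i),\nu_B(R_i))_{i\ge1}.$$
These take values in $[0,1]^{\mathbb N}$. By the Hahn–Banach and Dini theorems, each continuous convex function on this cube is a uniform limit of finite maxima of affine functions of finitely many coordinates. At $M$, each such affine function has the form $\mu_Af+\nu_Af'$ with $f$ and $f'$ bounded. Step 1 thus verifies the hypothesis of the theorem.

Starting from the resulting coupling, draw $A$ given $M$ and $B$ given $N$, conditionally independently. Then $\mathbb E[M\mid B]=N$. Let $K$ be the conditional distribution of $B$ given $A$ in this construction. For every set $E$,
$$(F^AK)(S_i\times E)=\mathbb E[\mu_A(S_i)\mathbb 1_E(B)]=\mathbb E[\mu_B(S_i)\mathbb 1_E(B)]=F^B(S_i\times E).$$
Hence $F^AK=F^B$. The same calculation with $R_i$ gives $G^AK=G^B$.

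**Step 3: (iii) implies (iv).** Apply $K$ independently to the proxy in each record, and run the test based on $B$. At the true distribution, the rejection probability is unchanged.

Suppose $(F,G)$ is any pair whose identified set contains $\theta$, as witnessed by a joint distribution of $(W,Z,A)$. Applying $K$ to its last coordinate leaves the distribution of $(W,Z)$ unchanged. So $\theta$ lies in the identified set of $(FK,GK)$, and the new test has level $\alpha$.

**Step 4: (iv) implies (i).** If (i) fails, some continuous $c$ with values in $[0,1]$ has $\theta:=U_A(c)>U_B(c)$. In the model $q=c-\theta$, this value belongs to $\Theta_I(A)$. Every level-$\frac14$ test based on $A$ then rejects with probability at most $\frac14$.

By Lemma 2, there are functions $u,v$ with values in $[0,1]$ and a number $\varepsilon>0$ such that $u(w,b)+v(z,b)\ge c(w,z)$ everywhere and $F^Bu+G^Bv=\theta-2\varepsilon$. Every null pair $(F,G)$ satisfies $Fu+Gv\ge\theta$. Reject when the two sample means sum to less than $\theta-\varepsilon$. With $n_d=n_v\ge2/\varepsilon^2$, Chebyshev's inequality gives level $\frac14$ and power at least $\frac34$. This contradicts (iv).

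**Step 5: the deficiency bounds.** Take a step function $c$, with potentials $u,v$ for $B$ from Lemma 2(i). For any $K$, every $H\in\mathcal M(A)$ is compatible with $(F^AK,G^AK)$. Therefore
$$U_A(c)\le(F^AK)u+(G^AK)v\le U_B(c)+\mathrm{TV}(F^AK,F^B)+\mathrm{TV}(G^AK,G^B).$$
This proves $\Delta\le\delta$.

If $B\in\{1,\dots,L\}$, then
$$\delta(A,B)=\inf_K\sup_{f,f'}\Big\{\mathbb E[\mu_Bf_B+\nu_Bf'_B]-\mathbb E\sum_jK(j\mid A)(\mu_Af_j+\nu_Af'_j)\Big\},$$
where the functions take values in $[0,1]$. The kernels form a weak-star compact convex subset of $(L^\infty)^L$. The objective is affine and continuous in each argument, with the supremum norm on $(f,f')$. The minimax theorem of Sion (1958) permits exchanging the infimum and the supremum. The inner infimum is then at most $V_B-V_A$, and (B.2) gives $\delta\le2L\Delta$. ∎

## Appendix C. Proofs for Section 3

### Proof for Theorem 2 and Theorem 3(i)

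Conditions (ii) and (iii) of Theorem 2 are equivalent by (2). For the step function $c=\mathbb 1_{S\times R}$, we have $U_A(c)-U_X(c)=\rho(S,R)$. Hence $\rho(S,R)\le\Delta(A,X)$, and (i) implies (ii). By Lemmas 1 and 2, the remaining claims follow once we show that every step function satisfies
$$U_A(c)-U_X(c)\le2\sum_{S,R}\rho(S,R),\tag{C.1}$$
where $S$ and $R$ range over unions of its cells.

Identify $W$ and $Z$ with their labels. Let $\Gamma(A)$ be an optimal tree for $(\mu_A,\nu_A)$. Evaluate the same tree at the finer marginals by setting
$$\pi:=\pi^{\Gamma(A)}(\mu_X,\nu_X).$$
This matrix may have negative entries. By linearity, $\mathbb E[\pi\mid A]=\pi^{\Gamma(A)}(\mu_A,\nu_A)\ge0$. Hence $\mathbb E\langle c,\pi\rangle=U_A(c)$.

Let $(u,v)$ be optimal tree potentials for $(\mu_X,\nu_X)$. The slack $u_i+v_j-c_{ij}$ lies in $[0,2]$, and $\pi$ has margins $\mu_X$ and $\nu_X$. So
$$h_c(\mu_X,\nu_X)=\sum_{i,j}(u_i+v_j)\pi_{ij}\ge\langle c,\pi\rangle-2\sum_{e\in\Gamma(A)}(\pi_e)_-.$$
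By (A.1), $\pi_e=D_{S_e,R_e}$. Its conditional mean given $A$ is nonnegative, so $\mathbb E[(\pi_e)_-\mid A]$ is the minimum that appears in (2). Distinct edges of a tree give distinct pairs $(S_e,R_e)$. Taking expectations proves (C.1). ∎

### Proof for Corollary 1

(i) The proxy $A^*$ satisfies Theorem 2(iii). By the lemma of Sauer (1972), $N$ linear forms on $\mathbb R^n$ produce at most $(N+1)^n$ patterns of nonnegativity. Here $n=k+m$, and there are $N=2^{k+m}-1$ nonzero forms.

(ii) Suppose the stated conditions hold. Where $\nu_A$ is a point mass, $\nu_X(R)=\nu_A(R)\in\{0,1\}$ determines a weak sign of $D_{S,R}$. Elsewhere $D_{S,R}$ is a function of $A$. So Theorem 2(iii) holds.

Conversely, let $A$ be lossless and let $s$ be a function of $w$ with values in $[0,1]$. Apply Lemma 3 with $B=X$, binary labels, $\kappa(1\mid w)=s(w)$, $\kappa'(1\mid z)=\mathbb 1_R(z)$, and $c_{ij}=\mathbb 1\{i=j=1\}$. As in (2), it follows that $\mu_Xs-\nu_X(R)$ does not take both signs conditionally on $A$. This holds simultaneously for any countable family of pairs $(s,R)$.

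First take $s$ to be a rational constant $t\in[0,1]$. The conditional distribution of $\nu_X(R)$ given $A$ then has mass on at most one side of each such $t$. It is therefore a point mass. So $\nu_X(R)=\nu_A(R)=:p$.

Next take $s=(1-\varepsilon)t+\varepsilon\mathbb 1_S$ with rational $t\in[0,1]$ and $\varepsilon\in(0,1)$. Conditionally on $A$, the variable $\mu_X(S)$ has mass on at most one side of $\{p-(1-\varepsilon)t\}/\varepsilon$. When $\varepsilon\le p\le1-\varepsilon$, these thresholds are dense in an interval containing $[0,1]$. Hence $\mu_X(S)=\mu_A(S)$ on $\{0<p<1\}$.

Let $S$ and $R$ range over countable generating algebras. Whenever $\nu_A$ is not a point mass, some such $R$ has $0<p<1$. This completes the proof. ∎

### Proof for Theorem 3(ii)

Write $I_W=I(W;X\mid A)$ and $I_Z=I(Z;X\mid A)$.

**Step 1.** By Lemma 2, (A.3), Pinsker's inequality, and Jensen's inequality,
$$\Delta\le\mathbb E\,\mathrm{TV}(\mu_X,\mu_A)+\mathbb E\,\mathrm{TV}(\nu_X,\nu_A)\le\sqrt{I_W/2}+\sqrt{I_Z/2}\le\sqrt{I_W+I_Z}.$$

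**Step 2.** Let $p_X$ and $p_A$ be the densities of $\mu_X$ and $\mu_A$ with respect to $\mu_0$. Both are bounded by $\Lambda$, and Assumption 2 holds. For $t>0$, define
$$\Phi(t):=\mathbb E\int\big[\min\{p_A,t\}-\min\{p_X,t\}\big]\,d\mu_0.$$
Clearly $\Phi(t)\le t$. We claim that also $\Phi(t)\le\Delta\max\{1,t\}$.

Put $s=1/\max\{1,t\}$ and take a finite partition $S_1,\dots,S_n$ of the range of $W$. Let $\kappa$ send $w\in S_i$ to label $i$ with probability $s$. Let $\kappa'$ send every $z$ to label $i$ with probability $st\mu_0(S_i)$. Both kernels put their remaining mass on label $0$. For $c_{ij}=\mathbb 1\{i=j\ne0\}$,
$$h_c(\mu\kappa,\nu\kappa')=s\sum_i\min\{\mu(S_i),\,t\mu_0(S_i)\}.$$
Along refining partitions that generate the Borel sets, martingale convergence shows that the sum tends to $\int\min\{d\mu/d\mu_0,t\}\,d\mu_0$. Lemma 3 and dominated convergence give $s\Phi(t)\le\Delta$, as claimed.

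**Step 3.** For $p\in[0,\Lambda]$,
$$\int_0^\Lambda\min\{p,t\}\,\frac{dt}t=p(1+\log\Lambda)-p\log p.$$
Both densities integrate to one, so
$$I_W=\mathbb E\int(p_X\log p_X-p_A\log p_A)\,d\mu_0=\int_0^\Lambda \Phi(t)\,\frac{dt}t.$$
If $\Delta=0$, Step 2 gives $I_W=0$. Otherwise, split the integral at $\Delta$ and $1$ to obtain
$$I_W\le\Delta+\Delta\log(1/\Delta)+\Delta(\Lambda-1).$$
The same bound holds for $I_Z$ by symmetry. ∎

## Appendix D. Proof for Proposition 1

If neither variable has an atom, every finite-valued proxy satisfies Assumption 2, and Theorem 1 applies.

For the converse, assume by symmetry that $Z$ has an atom $z_0$. We construct a finite-valued $B$ and a function $A$ of $B$ such that $\mathcal M(A)=\mathcal M(B)$, while $(\mu_A,\nu_A)\ne(\mu_B,\nu_B)$ with positive probability. This suffices. By Jensen's inequality, a common garbling would imply $\mathbb E\mu_B(S)^2\le\mathbb E\mu_A(S)^2$ and $\mathbb E\nu_B(R)^2\le\mathbb E\nu_A(R)^2$ for all $S$ and $R$. Since $A$ is a function of $B$, one of these inequalities is strictly reversed.

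**Case 1: $W$ is nondegenerate given $Z=z_0$.** Let $A=\mathbb 1\{Z=z_0\}$. On $\{Z=z_0\}$, let $B$ also report an event in $W$ whose conditional probability lies strictly between zero and one. There $\nu_B$ is the point mass at $z_0$, so Theorem 2(iii) holds with $X=B$.

**Case 2: $W=w_0$ whenever $Z=z_0$.** The event $E=\{(W,Z)=(w_0,z_0)\}$ then has probability strictly between zero and one. Let $\mu'$ and $\nu'$ be the marginals given its complement. They are not both equal to the point masses at $w_0$ and $z_0$.

Let $B$ be a signal that depends only on $\mathbb 1_E$ and independent noise, such that $p=\mathbb P(E\mid B)$ takes each of the values $0$, $\frac23$, and $1$ with positive probability. Let $A$ merge the last two values. We have
$$\mu_B(S)-\nu_B(R)=p\,\{\mathbb 1_S(w_0)-\mathbb 1_R(z_0)\}+(1-p)\{\mu'(S)-\nu'(R)\}.$$
If the first bracket is nonzero, it determines the sign for both $p=\frac23$ and $p=1$. If it is zero, the expression vanishes at $p=1$. In either case Theorem 2(iii) holds with $X=B$. ∎

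## Appendix E. Proofs for Theorem 4 and Proposition 2

We repeatedly use gluing: two distributions with a common marginal can be joined by drawing their other coordinates conditionally independently.

**Step 1.** The union of the sets $\mathcal M(A)$ over the populations in Definition 3 equals
$$\big\{\mathrm{Law}(W,Z'):\ \mathrm{Law}(W,Z)=H,\ \mathrm{Law}(Z,Z')\in\mathcal K(A)\big\}.\tag{E.1}$$
For one inclusion, take a population $(W,Z,A)$ and a compatible triple $(W,Z',A)$. Glue them along $(W,A)$. Both $(Z,A)$ and $(Z',A)$ have distribution $G^A$, so the distribution of $(Z,Z')$ is in $\mathcal K(A)$.

For the other, take $(W,Z,Z')$ as in (E.1). Glue it along $(Z,Z')$ to a triple $(Z,Z',A)$ that witnesses membership in $\mathcal K(A)$. Then $(W,Z,A)$ is an admissible population, and $(W,Z',A)$ is compatible with its two samples.

**Step 2.** By (E.1), $\mathcal K(A)\subseteq\mathcal K(B)$ implies $A\succeq B$. When $W=Z$, the set (E.1) is $\mathcal K(A)$ itself, so Lemma 1 gives the converse.

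**Step 3.** Let $Z$ be real with finite variance. Suppose that the distribution of some $(Z,Z')$ lies in $\mathcal K(A)\setminus\mathcal K(B)$. Smooth compactly supported functions separate measures, and $\mathcal K(B)$ is compact and convex. So there are such a function $c_0$ and a number $\eta>0$ with
$$\mathbb E\,c_0(Z,Z'')\le\mathbb E\,c_0(Z,Z')-\eta$$
whenever the distribution of $(Z,Z'')$ is in $\mathcal K(B)$.

For a large constant $C$, the function $c(z,y)=c_0(z,y)+Cy^2$ is convex in $y$. It satisfies the same inequality, because $Z'$ and $Z''$ have the same second moment. Define $W:=\partial_yc(Z,Z')$, which has finite variance, and let $H$ be the distribution of $(W,Z)$. By (E.1), the slope of $Z'$ on $W$ belongs to the guarantee of $A$.

Take any $(W,Z,Z'')$ that is allowed by (E.1) for $B$, and glue it to $(W,Z,Z')$ along $(W,Z)$. Convexity gives
$$\mathbb E[W(Z''-Z')]\le\mathbb E[c(Z,Z'')-c(Z,Z')]\le-\eta.$$
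The choice $Z''=Z$ shows that $W$ is not constant. All marginals are fixed, so every slope in the guarantee of $B$ is smaller than the slope of $Z'$ by at least $\eta/\mathrm{Var}(W)$. This proves Theorem 4.

**Step 4.** With componentwise validation, (E.1) holds with the requirement $\mathrm{Law}(Z_j,Z'_j)\in\mathcal K(A_j)$ for every $j$. The first inclusion is proved as in Step 1. For the second, draw the $A_j$ conditionally independently, each given its own pair $(Z_j,Z'_j)$. Componentwise dominance is therefore sufficient.

For necessity, take $W=Z$ and $q=c(w_j,z_j)-\theta$ with $c$ bounded and continuous. Every element of $\mathcal K(A_j)$ can be realized while the other components are left unchanged. So the guarantee is the range of $\mathbb E\,c$ over $\mathcal K(A_j)$. Separation gives $\mathcal K(A_j)\subseteq\mathcal K(B_j)$, which proves Proposition 2. ∎

## Appendix F. Proof for Theorem 5

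By Theorem 4, it is enough to compare the sets $\mathcal K$. All earlier results apply to them with $W=Z$.

**Step 1: binary targets.** A coupling of a Bernoulli($p$) distribution with itself puts a common mass $t\in[0,\min\{p,1-p\}]$ on each off-diagonal cell. So $\mathcal K(A)$ consists of the self-couplings whose common off-diagonal mass is at most $\mathbb E\min\{\nu_A(0),\nu_A(1)\}=e(A)$. This proves the first claim in (i).

**Step 2: lower bounds on the number of scores.** Suppose the support of $Z$ has at least $n+1$ points. Partition its range into sets $R_0,\dots,R_n$ of positive probability. For $I\subseteq\{1,\dots,n\}$, let $A_I=i$ if $Z\in R_i$ with $i\in I$, and let $A_I=0$ otherwise.

If $I\supseteq I'$, then $A_{I'}$ is a function of $A_I$, so $A_I\succeq A_{I'}$. If $i\in I'\setminus I$, the conditionally independent coupling in $\mathcal K(A_I)$ charges $R_0\times R_i$, and no element of $\mathcal K(A_{I'})$ does. Thus $A_I\succeq A_{I'}$ if and only if $I\supseteq I'$. The case $n=2$ completes (i).

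We now use the argument of Dushnik and Miller (1941). Write $-i$ for the complement of $\{i\}$. In any representation, each $i$ has a score $s$ with $s(A_{\{i\}})<s(A_{-i})$. If one score served both $i$ and $j\ne i$, then
$$s(A_{\{i\}})<s(A_{-i})\le s(A_{\{j\}})<s(A_{-j})\le s(A_{\{i\}}),$$
which is impossible. At least $n$ scores are therefore needed. If the support is infinite, no finite list suffices.

**Step 3: finite support.** Let $Z$ take $m$ values. Then $A\succeq B$ if and only if
$$\mathbb E\,h_c(\nu_A,\nu_A)\le\mathbb E\,h_c(\nu_B,\nu_B)\quad\text{for all }c\in\mathbb R^{m\times m}.\tag{F.1}$$
The slacks $u_i^\Gamma+v_j^\Gamma-c_{ij}$ are finitely many linear forms in $c$. The zero sets of those that are not identically zero cut $\mathbb R^{m\times m}$ into finitely many open cones. The set of feasible trees is constant on each cone.

Since $\pi^\Gamma$ does not depend on $c$, for each $\nu$ a single tree is optimal throughout the closure of a given cone. By (A.2), both sides of (F.1) are linear in $c$ on that closure. Each closure is finitely generated, so it suffices to check (F.1) at finitely many generators.

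By (A.2), $\mathbb E\,h_c(\nu_A,\nu_A)$ is the Bayes risk of choosing a feasible tree $\Gamma$ after observing $A$, with loss $u^\Gamma_Z+v^\Gamma_Z$. This completes (ii).

**Step 4: the optimal proxy.** When $W=Z$, we have $D_{S,R}=\nu_X(S\setminus R)-\nu_X(R\setminus S)$. Theorem 2 gives
$$\mathcal K(A^\circ)=\mathcal K(X)\subseteq\mathcal K(g(X)).$$
There are $3^m-1$ nonzero forms on $\mathbb R^m$, so Sauer's bound gives at most $3^{m^2}$ values.

For the lower bound, let $X$ have a Dirichlet distribution whose mean is the distribution of $Z$, and let $\nu_X=X$. Ties between distinct sets have probability zero. If $g(X)\succeq X$, Theorem 2(iii) then shows that $A^\circ$ is almost surely a function of $g(X)$. Every strict ordering of subset sums that is realized by positive weights occurs with positive probability.

Such orderings were enumerated by Fine and Gill (1976), and a simple count suffices here. Choose positive weights $x_1,\dots,x_m$ successively, keeping all subset sums distinct. The nonzero subset sums of $x_1,\dots,x_{j-1}$ cut $(0,\infty)$ into $2^{j-1}$ intervals, and $x_j$ can be placed in any of them. Different sequences of choices give different orderings. There are therefore at least $\prod_{j\le m}2^{j-1}=2^{m(m-1)/2}$ of them. This proves (iii).

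**Step 5: atomless targets.** When $W=Z$, common garbling is Blackwell garbling. Part (iv) follows from Theorem 1 and Proposition 1. ∎

## References

Aumann, R. J., Y. Katznelson, R. Radner, R. W. Rosenthal, and B. Weiss (1983). "Approximate Purification of Mixed Strategies". *Mathematics of Operations Research* 8, 327–341.

Ben-Michael, E. (2025). "Partial Identification via Conditional Linear Programs: Estimation and Policy Learning". arXiv:2506.12215.

Blackwell, D. (1953). "Equivalent Comparisons of Experiments". *Annals of Mathematical Statistics* 24, 265–272.

Brooks, B., A. Frankel, and E. Kamenica (2024). "Comparisons of Signals". *American Economic Review* 114, 2981–3006.

Cartier, P., J. M. G. Fell, and P.-A. Meyer (1964). "Comparaison des mesures portées par un ensemble convexe compact". *Bulletin de la Société Mathématique de France* 92, 435–445.

Cross, P. J., and C. F. Manski (2002). "Regressions, Short and Long". *Econometrica* 70, 357–368.

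De Loera, J. A., E. D. Kim, S. Onn, and F. Santos (2009). "Graphs of Transportation Polytopes". *Journal of Combinatorial Theory, Series A* 116, 1306–1325.

Dushnik, B., and E. W. Miller (1941). "Partially Ordered Sets". *American Journal of Mathematics* 63, 600–610.

Ercan, E. (2026). "Vector Balancing in Convex Order". arXiv:2609.38228.

Fan, Y., E. Guerre, and D. Zhu (2017). "Partial Identification of Functionals of the Joint Distribution of 'Potential Outcomes'". *Journal of Econometrics* 197, 42–59.

Fan, Y., H. Park, B. Pass, and X. Shi (2025). "Partial Identification in Moment Models with Incomplete Data: A Conditional Optimal Transport Approach". arXiv:2503.16098.

Fine, T., and J. Gill (1976). "The Enumeration of Comparative Probability Relations". *Annals of Probability* 4, 667–673.

Firpo, S., and G. Ridder (2019). "Partial Identification of the Treatment Effect Distribution and Its Functionals". *Journal of Econometrics* 213, 210–234.

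Ji, W., L. Lei, and A. Spector (2023). "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects". arXiv:2310.08115.

Le Cam, L. (1964). "Sufficiency and Approximate Sufficiency". *Annals of Mathematical Statistics* 35, 1419–1455.

Li, L. (2026). "Econometric Inference with Machine-Learned Proxies: Partial Identification via Data Combination". arXiv:2604.10770, version of April 2026.

Makarov, G. D. (1982). "Estimates for the Distribution Function of a Sum of Two Random Variables When the Marginal Distributions Are Fixed". *Theory of Probability and Its Applications* 26, 803–806.

Peyré, G., and M. Cuturi (2019). "Computational Optimal Transport". *Foundations and Trends in Machine Learning* 11, 355–607.

Ridder, G., and R. Moffitt (2007). "The Econometrics of Data Combination". *Handbook of Econometrics* 6, 5469–5547.

Sauer, N. (1972). "On the Density of Families of Sets". *Journal of Combinatorial Theory, Series A* 13, 145–147.

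Sion, M. (1958). "On General Minimax Theorems". *Pacific Journal of Mathematics* 8, 171–176.

Strassen, V. (1965). "The Existence of Probability Measures with Given Marginals". *Annals of Mathematical Statistics* 36, 423–439.

Yang, F., and K. H. Yang (2026). "Stochastic Optimization and Coupling". arXiv:2603.11448.
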